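# Two Bits per Vote: The Limits of Voting in Distributed Bandit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillel, Karnin, Koren, Lempel and Somekh showed that $k$ players can find the best arm of a multi-armed bandit $\sqrt k$ times faster than one player. In their algorithm each player sends one message, consisting of a vote for an arm and a numerical estimate of its mean. We ask how far this message can be shortened. For independent, identical players who treat the arms symmetrically, and for arbitrary rules of aggregation, we show that *two bits* in addition to the vote are necessary and sufficient for the $\sqrt k$ speed-up. With votes alone the optimal speed-up is $k^{1/4}$, and plurality voting attains it. With one additional bit it lies between $k^{1/3}$ and $k^{2/5}$. All speed-ups are up to logarithmic factors.

## 1 Introduction

The easiest way to spread a randomized search over many machines is to run independent copies and take a vote. Such a system needs no coordination and no shared seed. In model selection, for instance, each machine may test configurations on its own and report its favorite.

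We study this approach for best-arm identification, in the distributed model of Hillel et al. (2013). There are $k$ players, each with a budget of arm pulls, and they communicate once, after their last pull. Hillel et al. proved that the optimal speed-up over a single player is $\sqrt k$. Their algorithm is a vote with an attachment: each player also reports the average reward of the arm she chose. They list a plain vote as giving no speed-up.

How much of the speed-up comes from the votes, and how much from the attached numbers? We show that the votes alone provide exactly half of the exponent. Plurality voting achieves a speed-up of $k^{1/4}$, and no other way of casting or counting symmetric votes does better.

We then ask how much must be attached to recover $\sqrt k$. It would be natural for the answer to grow with the precision needed to separate the two best arms. In fact two bits suffice, whatever the gaps, and no use of a single bit suffices.

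### 1.1 Related Work

The closest work is Hillel et al. (2013). From it we take the exploration of random subsets, the restriction to arms with many votes, and the idea of hiding two good arms among arms of mean zero. Their one-round lower bound allows unlimited messages, so it cannot separate the cases studied here.

Tao et al. (2019) and Karpov et al. (2020) study the number of rounds, also with unlimited messages. They use votes to amplify the confidence of a collaborative algorithm. Karpov and Zhang (2023) count bits over many rounds and show that a speed-up of $\beta$ requires $\Omega(\beta)$ bits in total. This places no restriction on $k$ votes. We know of no earlier bound that limits a one-round speed-up to a power of $k$ below $1/2$ on account of what the messages contain. Hanna et al. (2022) and Luong et al. (2026) quantize rewards for a central learner who chooses the pulls adaptively.

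Chierichetti and Kleinberg (2012) showed that plurality voting can require many more voters than pooling their signals. Their voters receive signals from known distributions, whereas ours choose what to observe.

Two of our algorithmic ingredients are known. One is racing (Maron and Moore, 1994; Even-Dar et al., 2006). The other is sending a number modulo a period when it is known to be close to another number, as in distributed mean estimation (Davies et al., 2021; Mayekar et al., 2021).

## 2 Problem Setup and Statement of Results

There are $n\ge2$ arms with rewards in $[0,1]$. A player can replace a reward $r$ by a coin of bias $r$, so we assume Bernoulli rewards and identify an instance with its vector of means. When analyzing algorithms we number the arms so that $p_1>p_2\ge\dots\ge p_n$, and write
$$\Delta_i=p_1-p_i,\qquad H=\sum_{i\ge2}\Delta_i^{-2}.$$

A *$b$-bit protocol* consists of a strategy and a rule.

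- The *strategy* is a randomized algorithm that makes at most $T$ adaptive pulls and outputs a *ballot* $(i,\sigma)\in[n]\times\{0,1\}^b$. We call $i$ the vote and $\sigma$ the tag. The $k$ players run independent copies of the strategy.
- The *rule* is any randomized map from $k$ ballots to an arm. The *plurality* rule returns an arm with the most votes, breaking ties uniformly.

A protocol is *symmetric* if permuting the arms changes the law of the ballot only by applying the same permutation to the vote. Some such condition is needed to distinguish a vote from a tag, since otherwise an arm's index is simply $\log_2 n$ bits of free text. The one-round algorithm of Hillel et al. is symmetric when its arbitrary choices are made uniformly.

A protocol *succeeds* on an instance if it returns the best arm with probability at least $2/3$. A single player needs $\tilde\Theta(H)$ pulls in general (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006). We therefore say that a protocol has *speed-up* $\beta$ if a budget of $\tilde O(H/\beta)$ suffices on every instance. Here $\tilde O$ hides powers of $\ln(nkT)$. Our lower bounds hold already for $n=O(k^3)$ and $H=O(n)$, where these factors are polylogarithmic in $k$.

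### 2.1 Baseline approaches

Suppose the winner must receive *half* of the votes. By Markov's inequality each player must then be right with constant probability, and so must essentially solve the problem alone. This is the objection to voting raised by Hillel et al. It does not apply to plurality, where the best arm may win with a vanishing share of the votes.

Another baseline is to round each reported average to one unbiased bit. That bit has the law of a single reward of the arm, so the benefit of averaging is lost.

### 2.2 Our results

Table 1 summarizes our bounds.

| Ballot | Speed-up achieved | Limit on speed-up |
|---|---|---|
| Vote | $k^{1/4}$ (Theorem 3.1) | $k^{1/4}$ (Theorem 3.4) |
| Vote and one bit | $k^{1/3}$ (Theorem 4.1) | $k^{2/5}$ (Theorem 4.2) |
| Vote and two bits | $k^{1/2}$ (Theorem 5.1) | $k^{1/2}$ (Hillel et al.) |
| Unlimited | $k^{1/2}$ (Hillel et al.) | $k^{1/2}$ (Hillel et al.) |

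*Table 1: One-round speed-ups of symmetric protocols, ignoring logarithmic factors.*

To see where $k^{1/4}$ comes from, suppose each player can examine a fraction $\rho\approx T/H$ of the arms. She sees both of the top two with probability $\rho^2$, and then favors the better one with advantage about $\sqrt\rho$. The best arm thus leads by about $k\rho^{5/2}$ votes. Players who see only one of the two add noise of order $\sqrt{k\rho}$, and the two quantities balance at $k\rho^4=1$.

One might try to remove the noise by having the latter players throw their votes away. Our lower bound rules out all such attempts. Votes cast in close contests give many votes to each member of a large group of tied arms. A lone arm placed above that group must receive still more. Repeating this construction leads to a probability greater than one.

With two bits, one tag value vetoes clearly inferior arms, and the other three place a mean on a circle. With one bit, vetoes and positions must share the same two counts. We show that the counts needed to encode positions are large enough to hide the vetoes.

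## 3 Votes Alone

### 3.1 Plurality Algorithm

We first set up parameters common to $b=0,1,2$. All three algorithms depend only on $n,k,T$. We analyze them under the conditions
$$n\ge\sqrt k,\qquad T\ge C\,\frac{H}{k^{1/(4-b)}}\,\ln^4(nkT). \tag{1}$$
The first condition is also assumed by Hillel et al. Let
$$L=C_0\ln(nkT),\qquad t=\Big\lfloor \frac{T}{803L^2}\Big\rfloor,\qquad \rho=\Big(\frac{L^3}{k}\Big)^{1/(4-b)}.$$
Here $C_0$ is a large absolute constant, and $C$ is chosen large after $C_0$. We write $c$ for positive absolute constants independent of both. Since $H\ge n-1\ge\sqrt k/2$, condition (1) gives $t\ge1$ and
$$\rho H\le t,\qquad\text{so that}\qquad \Delta_i\ge\sqrt{\rho/t}\quad(i\ge2). \tag{2}$$

If $k<L^3$, each player can solve the problem alone. Indeed, Successive Elimination finds the best arm with probability $1-\delta$ within $O(\sum_{i\ge2}\Delta_i^{-2}\ln(n/\delta\Delta_i))$ pulls (Even-Dar et al., 2006), and (1) then allows $\delta=1/(3k)$. In analyzing the algorithms we may therefore assume $k\ge L^3$, so that $k^{-1/2}\le\rho\le1$.

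A *random subset* $S$ contains each arm independently with probability $\rho$. Players explore subsets as follows.

> **Procedure Race$(A)$**
> 1. If $A$ is empty, return a uniformly random arm.
> 2. For $s=1,\dots,t$: pull each remaining arm of $A$ once, then drop every arm whose average is more than $5L/\sqrt s$ below the largest remaining average.
> 3. Return a remaining arm $j$ with probability proportional to $\exp(\sqrt t\,\hat p_j)$, where $\hat p_j$ is its average.
>
> If the number of pulls is about to exceed $400L^2t$, stop and return a uniformly random arm of $A$.

> **Algorithm 1: Plurality**
> 1. Each player draws a random subset $S$ and votes for Race$(S)$.
> 2. Return the plurality winner.

**Theorem 3.1.** *Under (1) with $b=0$, Algorithm 1 identifies the best arm with probability at least $2/3$.*

We need two lemmas. The *ideal race* on $A$ pulls every arm of $A$ exactly $t$ times and applies step 3 to all of them. Call arm $j$ *leading* if $\Delta_j\le L/\sqrt t$, and let $\eta=4ne^{-L}$.

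**Lemma 3.2.** *Fix an arm $i$ and let $A=S\cup\{i\}$. The race and the ideal race on $A$ can be coupled so that the event "$A$ contains a leading arm and the outputs differ" has probability at most $\eta$.*

Let $\ell_i=\Pr[\mathrm{Race}(S\cup\{i\})\ne i]$ be the probability that arm $i$ loses a race it enters.

**Lemma 3.3.** *There is an absolute constant $c_1\in(0,1)$ such that $1-\ell_1\ge c_1$ and, for all $i\ge2$,*
$$\ell_i-\ell_1\ge c_1\sqrt\rho\,\max\{\rho,\ell_1\}.$$

*Proof (of Theorem 3.1).* A player votes for $i$ with probability $q_i=\rho(1-\ell_i)+(1-\rho)^n/n$. Hence $q_1\le2\rho$, and $q_1-q_i\ge c_1\rho^{5/2}$ by Lemma 3.3. Let $N_i$ count the votes for $i$. Minimizing $\mathbf E\,z^{N_i-N_1}$ over $z\ge1$ gives
$$\Pr[N_i\ge N_1]\le\big(1-(\sqrt{q_1}-\sqrt{q_i})^2\big)^k\le\exp\Big(-\frac{k(q_1-q_i)^2}{4q_1}\Big)\le e^{-ck\rho^4}=e^{-cL^3}.$$
A union bound over $i$ finishes the proof. ∎

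#### 3.1.1 Proofs of Lemmas

*Proof (of Lemma 3.2).* Draw $t$ rewards of each arm in advance and use them in both races. By Hoeffding's inequality, except with probability $2nte^{-2L^2}$, the average of the first $s$ rewards of each arm is within $L/\sqrt s$ of its mean for every $s\le t$. Assume this event, and let $p_*$ be the largest mean in $A$.

An arm $j$ dropped at time $s$ has $p_j<p_*-3L/\sqrt s$. So a best arm of $A$ is never dropped. Moreover, in the ideal race a dropped arm has at most $e^{-L}$ times the weight of that arm. Unless the pull limit is exceeded, the two output laws are therefore within $ne^{-L}$ in total variation.

An arm with $p_*-p_j=g>0$ is dropped once $g>7L/\sqrt s$, so it is pulled at most $50L^2/g^2$ times. Suppose $A$ contains a leading arm. Then each arm $j\in A$ has either $g\ge\Delta_j/2$ or $\Delta_j\le2L/\sqrt t$. In both cases it is pulled at most $m_j=\min\{t,200L^2/\Delta_j^2\}$ times, where $m_1=t$.

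The sum $X=\sum_{j\in S}m_j/t$ has independent terms in $[0,1]$, and $\mathbf EX\le201L^2$ by (2). Thus
$$\Pr[X>399L^2]\le\exp\big((e-1)201L^2-399L^2\big)\le e^{-L^2}.$$
Arm $i$ adds at most $t$ pulls, so otherwise the limit is respected. The three failure probabilities sum to at most $\eta$. ∎

*Proof (of Lemma 3.3).* Let $w(p)=\exp(\sqrt t\,(X/t-p_1))$, where $X\sim\mathrm{Bin}(t,p)$. By Jensen's inequality and Hoeffding's lemma, for every real $\lambda$,
$$e^{\lambda\sqrt t(p-p_1)}\le\mathbf E\,w(p)^\lambda\le e^{\lambda\sqrt t(p-p_1)+\lambda^2/8}. \tag{3}$$
Fix $i\ge2$. Let $W=\sum_{j\in S\setminus\{i\}}w(p_j)$, with independent terms, and let $\mu=\mathbf EW$. Arm 1 alone gives $\mu\ge\rho$. Using (2), (3) and $e^{-x}\le x^{-2}$,
$$\mu\le e^{1/8}(\rho+\rho H/t)\le3,\qquad \mathbf EW^2\le\mu^2+e^{1/2}\mu\le5\mu.$$
With $w(p)$ independent of $S$ and $W$, define the nonincreasing function
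$$\psi(p)=\mathbf E\,\frac{W}{w(p)+W}.$$
Put $p'=p_1-\sqrt{\rho/t}$, so that $p'\ge p_i$ by (2). We claim that
$$\ell_1\le\psi(p_1)+\eta,\qquad \ell_i\ge\psi(p')-2\eta. \tag{4}$$

The total weight of arm 1's opponents is obtained from $W$ by replacing arm 1 with arm $i$, so it is stochastically smaller than $W$. Lemma 3.2 then gives the first inequality.

For the second, let $G$ be the event that $S\setminus\{i\}$ contains a leading arm. By Lemma 3.2 and monotonicity in $p$,
$$\ell_i\ge\mathbf E\Big[\frac{W}{w(p')+W};G\Big]-\eta.$$
By (3), the complement of $G$ contributes at most $\mathbf E[1/w(p')]\cdot ne^{1/8-L}\le\eta$ to $\psi(p')$. This proves (4).

We next bound the slope of $\psi$ on $[p',p_1]$. Let $v=\exp(\sqrt t\,(Y/t-p_1))$, where $Y\sim\mathrm{Bin}(t-1,p)$. Differentiating the binomial expectation gives
$$-\psi'(p)=t\,\mathbf E\Big[\frac{W}{v+W}-\frac{W}{e^{1/\sqrt t}v+W}\Big]\ge\frac{\sqrt t}{e}\,\mathbf E\,\frac{vW}{(v+W)^2}.$$
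The variable $\ln v$ has mean in $[-2,0]$ and variance at most $1/4$. Hence $v\in[e^{-3},e]$ with probability at least $3/4$. Also,
$$\mathbf E[W;W\le10]\ge\mu-\mathbf EW^2/10\ge\mu/2.$$
By independence, $-\psi'(p)\ge c\mu\sqrt t$. Therefore $\psi(p')-\psi(p_1)\ge c\mu\sqrt\rho$.

Finally, $\psi(p_1)\le\mu\,\mathbf E[1/w(p_1)]\le2\mu$. Also $1-\psi(p_1)\ge c$, because $w(p_1)\ge1/e$ with probability at least $3/4$ and $W\le6$ with probability at least $1/2$. For large $C_0$, the number $\eta$ is an arbitrarily small fraction of $\rho^{3/2}\le\mu\sqrt\rho$. So (4) yields $1-\ell_1\ge c$, $\ell_i-\ell_1\ge c\mu\sqrt\rho$ and $\max\{\rho,\ell_1\}\le3\mu$. ∎

### 3.2 Lower Bound

Call an $n$-armed instance *admissible* if it has a unique best arm and $H\le20n$. One player can solve every admissible instance with $O(n\log n)$ pulls.

**Theorem 3.4.** *Let $k\ge16$ and $n\ge C_1k^3$, where $C_1$ is a sufficiently large absolute constant. Consider a $0$-bit protocol that is symmetric or uses the plurality rule. If it succeeds on all admissible instances, then*
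$$T>\frac{n}{64\,k^{1/4}}.$$

The theorem covers every rule when the strategy is symmetric, and every strategy when the rule is plurality.

Both of our lower bounds use the notation
$$\Delta=n^{-1/2},\qquad \kappa=\frac1{5\sqrt k}.$$
In these proofs $\rho\le1/8$ is a new parameter, and we assume toward a contradiction that $T\le\rho n/4$. In particular, $T\Delta^2\le\rho/4$.

Write $q_{i,\sigma}$ for the probability of ballot $(i,\sigma)$, or $q_i$ when $b=0$. These probabilities are defined on all instances, admissible or not, and are polynomials in the means.

**Lemma 3.5.** *Suppose a protocol is symmetric or uses plurality, and succeeds on all admissible instances. On an admissible instance with best arm $a$, every other arm $a'$ satisfies*
$$\sum_\sigma\big(\sqrt{q_{a,\sigma}}-\sqrt{q_{a',\sigma}}\big)^2\ge\kappa^2.$$
*If $b=0$ and $n>25k+1$, then $\sqrt{q_a}-\sqrt{q_{a'}}\ge\kappa$.*

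We build instances by planting arms in a *background* instance $Z$ that has at least $n/2$ arms of mean zero. Choose a uniformly random ordered pair $(a,a')$ of distinct zero arms, and give them means $x$ and $y$. Generate a player's run from her coins and from a tape of $T$ rewards for each arm. The two planted tapes are drawn independently of the positions $a,a'$.

Denote the resulting law by $P_{x,y}$ and its expectation by $\mathbf E_{x,y}$. Let $B$ be the event that both planted arms are pulled. Let $B^+$ be the event that both are pulled and $a$ is pulled first.

**Lemma 3.6.** *(i) Conditionally on the coins and all tapes, $B^+$ has probability at most $\rho^2$ and $B$ has probability at most $2\rho^2$.*

*(ii) Let $y,y'\in[\frac14,\frac34]$ with $|y-y'|\le\Delta$. The likelihood ratio $\Lambda=dP_{x,y'}/dP_{x,y}$ depends only on the tape of $a'$, and $\mathbf E_{x,y}(\Lambda-1)^2\le2\rho$.*

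The last lemma is the main step. For the proof of Theorem 3.4, set
$$\rho=\frac1{16k^{1/4}},\qquad m=\Big\lfloor\frac1{2\rho}\Big\rfloor,\qquad J=\lceil\log_2(50k)\rceil,\qquad h=\frac1{4J},$$
and define $Q(Z)=\max\{\kappa^2,\max_iq_i(Z)\}$.

**Lemma 3.7.** *Assume the hypotheses of Theorem 3.4 and $T\le\rho n/4$. Let $Z$ have at most $Jm$ nonzero means, all at most $z$, where $\frac14\le z\le\frac34-2h$. Then there is an instance $Z'$ with $m$ more nonzero means, all means at most $z+2h$, and $Q(Z')\ge2Q(Z)$.*

*Proof (of Theorem 3.4).* Suppose $T\le\rho n/4=n/(64k^{1/4})$. Start from the all-zero instance with $z=1/4$, and apply Lemma 3.7 $J$ times. The final instance has $Q\ge2^J\kappa^2\ge2$, which is impossible. ∎

#### 3.2.1 Proofs of Lemmas

*Proof (of Lemma 3.5).* Let $q'$ be the ballot law $q$ with the names $a,a'$ exchanged. On $k$ ballots from $q'$, the rule returns $a'$ with probability at least $2/3$. For a symmetric protocol this holds because $q'$ is the ballot law on the exchanged instance. For plurality it holds because the rule treats all names alike.

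The $k$-fold products of $q$ and $q'$ are thus at total variation distance at least $1/3$. Let $d^2$ be the sum in the lemma. The Hellinger affinity of $q$ and $q'$ is $1-d^2$, so
$$\tfrac19\le1-(1-d^2)^{2k}\le2kd^2.$$
This gives $d\ge\kappa$.

It remains to determine the sign when $b=0$. Consider plurality first. If $q_a\le q_{a'}$, then $q'$ arises from $q$ by transferring votes from $a'$ to $a$. So $a$ would also win with probability at least $2/3$ under $q'$, a contradiction.

Now consider a symmetric protocol. The admissible instances with best arm $a$ form a convex set. On this set $\sqrt{q_a}-\sqrt{q_{a'}}$ is continuous and has absolute value at least $\kappa$, so its sign is constant. When $a$ has mean $1$ and all other arms have mean $0$, symmetry gives $q_{a'}\le1/(n-1)<\kappa^2$. The sign is therefore positive. ∎

*Proof (of Lemma 3.6).* Fix the coins and tapes. On $B^+$, arm $a$ is among the at most $T$ arms pulled in the run on $Z$. Given $a$, arm $a'$ is among the at most $T$ arms pulled when only $a$ is planted. Each requirement has probability at most $T/(n/4)\le\rho$. The opposite order is treated in the same way, which proves (i). For (ii),
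$$\mathbf E_{x,y}(\Lambda-1)^2=\Big(1+\frac{(y-y')^2}{y(1-y)}\Big)^T-1\le e^{4\rho/3}-1\le2\rho.\qquad∎$$

*Proof (of Lemma 3.7).* Write $Q=Q(Z)$. Let $N=\lfloor h/\Delta\rfloor$ and $x_r=z+h+r\Delta$ for $0\le r\le N$. For large $C_1$ we have $N\ge8/\kappa^2$ and $Jm/h^2\le n/2$. Planting means $(x_{r+1},x_r)$ in $Z$ gives an admissible instance, since
$$H\le\Delta^{-2}+16n+Jm/h^2\le20n.$$
Let $f$ equal $1$ if the vote is $a$, $-1$ if it is $a'$, and $0$ otherwise.

*Step 1: the best arm needs a large lead.* For each choice of $(a,a')$, Lemma 3.5 gives $q_a-q_{a'}\ge\kappa\sqrt{q_a}$ and $q_a\ge\kappa^2$ on the planted instance.

Let $v$ maximize $q_v(Z)$. Let $Y=Y(a,a')$ be the probability that a run on $Z$ votes for $v$ and pulls neither $a$ nor $a'$. Planting does not affect these runs, so $q_a\ge q_v\ge Y$ on the planted instance. We have $Y\le q_v(Z)$, and averaging over $(a,a')$ gives $\mathbf EY\ge(1-2\rho)q_v(Z)$. Thus
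$$\mathbf E\sqrt Y\ge\frac{\mathbf EY}{\sqrt{q_v(Z)}}\ge\tfrac12\sqrt{q_v(Z)}.$$
It follows that
$$\mathbf E_{x_{r+1},x_r}f\ge\tfrac12\kappa\sqrt Q\qquad(0\le r<N). \tag{5}$$

*Step 2: the lead must come from players who pull both arms.* Let $F$ be the event that $a$ is pulled with no earlier pull of $a'$. Define $U(x,y)=\mathbf E_{x,y}[f;F]$. Exchanging the names of the planted arms shows that the runs which reach $a'$ first contribute $-U(y,x)$ to $\mathbf E_{x,y}f$. It also shows that the runs which reach neither contribute zero. Hence
$$\mathbf E_{x,y}f=U(x,y)-U(y,x).$$

Let $\theta=\max_r P_{x_r,x_r}(B^+,\,f\ne0)$. On $F\setminus B^+$ the tape of $a'$ is never read. For neighboring grid points $x,y$, Lemma 3.6 and the Cauchy–Schwarz inequality therefore give
$$|U(x,y)-U(x,x)|=\big|\mathbf E_{x,x}[f(\Lambda-1);B^+]\big|\le\sqrt{2\rho^3\theta}.$$
Consequently,
$$\mathbf E_{x_{r+1},x_r}f\le U(x_{r+1},x_{r+1})-U(x_r,x_r)+2\sqrt{2\rho^3\theta}.$$
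Average over $r$. The first two terms telescope and $|U|\le1$, so (5) yields
$$\tfrac12\kappa\sqrt Q\le\frac2N+2\sqrt{2\rho^3\theta}.$$
Since $2/N\le\kappa^2/4\le\kappa\sqrt Q/4$, we obtain
$$\theta\ge\frac{\kappa^2Q}{128\rho^3}. \tag{6}$$

*Step 3: many tied arms accumulate these votes.* Let $x$ be a grid point attaining $\theta$. Plant $m$ arms of mean $x$ at uniformly random distinct zero positions $a_1,\dots,a_m$ of $Z$. For $r\ne s$, let $G_{rs}$ be the event that $a_r$ and $a_s$ are the only planted arms pulled, $a_r$ is pulled first, and the vote goes to one of the two. These events are disjoint.

Consider the run with only $a_r,a_s$ planted. With probability $\theta$ it pulls both in this order and votes for one of them. Given this run, each other planted position is pulled in it with probability at most $\rho$. If none is, the run is unchanged by planting them. Hence $\Pr[G_{rs}]\ge\theta(1-m\rho)\ge\theta/2$.

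For some choice $Z'$ of the positions, the planted arms thus have total vote probability at least $m(m-1)\theta/2$. By (6) and $m-1\ge1/(4\rho)$, one of them has vote probability at least
$$\frac{(m-1)\theta}2\ge\frac{\kappa^2Q}{1024\rho^4}=\frac{64}{25}\,Q\ge2Q.\qquad∎$$

## 4 One Additional Bit

### 4.1 Rematch Algorithm

We return to the parameters of Section 3.1, now with $b=1$. Call an arm *popular* if it receives at least $K=c_1\rho k/2$ votes. The extra bit measures how often an arm loses, without the noise in how often it is examined.

> **Algorithm 2: Rematch**
> 1. Each player draws independent random subsets $S,S'$ and votes for $i=\mathrm{Race}(S)$.
> 2. Her tag is $1$ if a fresh run of Race$(S'\cup\{i\})$ returns an arm other than $i$, and $0$ otherwise.
> 3. Return the popular arm with the smallest average tag, or any arm if none is popular.

**Theorem 4.1.** *Under (1) with $b=1$, Algorithm 2 identifies the best arm with probability at least $2/3$.*

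*Proof.* By Lemma 3.3 and a Chernoff bound, arm 1 is popular except with probability $e^{-c\rho k}$. Given all votes, the tags attached to arm $i$ are independent Bernoulli variables of mean $\ell_i$.

Let $d=c_1\sqrt\rho\max\{\rho,\ell_1\}$. By Bernstein's inequality, the average tag of a popular arm 1 reaches $\ell_1+d/2$ with probability at most
$$\exp\Big(-\frac{cKd^2}{\ell_1+d}\Big)\le e^{-ck\rho^3}=e^{-cL^3}.$$
The tags of any other popular arm dominate Bernoulli variables of mean $\ell_1+d$. So the same bound holds for the probability that their average is at most $\ell_1+d/2$. A union bound completes the proof. ∎

### 4.2 Lower Bound

No use of a single bit achieves a speed-up of $\sqrt k$.

**Theorem 4.2.** *There are absolute constants $c_2,C_2>0$ such that the following holds for $k\ge16$ and $n\ge C_2k^3$. A symmetric $1$-bit protocol that succeeds on all admissible instances has*
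$$T\ge\frac{c_2\,n}{k^{2/5}(\ln k)^{1/5}}.$$

*Proof.* Let $\rho=\epsilon k^{-2/5}(\ln k)^{-1/5}$, for a small absolute constant $\epsilon$. At the cost of one extra pull, we may assume that the player always pulls the arm she votes for. For large $C_2$ it then suffices to derive a contradiction from $T\le\rho n/4$.

Use the all-zero background. For $x,y\in[\frac14,\frac34]$ define the vectors $g(x,y),\gamma(x)\in[0,1]^2$ by
$$g_\sigma(x,y)=\sqrt{P_{x,y}(\text{the ballot is }(a,\sigma))},\qquad \gamma(x)=g(x,x).$$
By symmetry these probabilities are the same for every choice of positions, and ballot $(a',\sigma)$ has probability $g_\sigma(y,x)^2$. Lemma 3.5 gives, in the Euclidean norm,
$$\|g(x,y)-g(y,x)\|\ge\kappa\qquad\text{whenever }|x-y|\ge\Delta. \tag{7}$$
A vote for $a$ requires a pull of $a$. Splitting according to whether $a'$ is pulled, we get
$$g_\sigma(x,y)^2=\varphi_\sigma(x)+P_{x,y}(\text{the ballot is }(a,\sigma),\ B), \tag{8}$$
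where $\varphi_\sigma(x)\ge0$ does not depend on $y$.

*Step 1: the curve $\gamma$ moves quickly.* Suppose $|y-y'|\le\Delta$. Adding the same nonnegative number under two square roots does not increase their difference. So (8), the triangle inequality in $L^2$ and Lemma 3.6 give
$$\|g(x,y)-g(x,y')\|^2\le\mathbf E_{x,y}\big[(\sqrt\Lambda-1)^2;B\big]\le4\rho^3.$$
Applying (7) to the pair $(x+\Delta,x)$, we find that for small $\epsilon$,
$$\|\gamma(x+\Delta)-\gamma(x)\|\ge\kappa-4\rho^{3/2}\ge\kappa/2. \tag{9}$$

*Step 2: a small coordinate moves slowly.* Let $\tau=20\sqrt{\rho\ln k}$, which is at most $1$ for small $\epsilon$. Let $\Lambda'$ be the likelihood ratio of $P_{x+\Delta,x+\Delta}$ to $P_{x,x}$.

Under either law, $\ln\Lambda'$ is a sum of $2T$ independent terms in $[-4\Delta,4\Delta]$. Its mean has absolute value at most $2T\cdot16\Delta^2/3\le\tau/2$. By Hoeffding's inequality, the event $D=\{|\ln\Lambda'|>\tau\}$ has probability at most $2e^{-\tau^2/(64\rho)}\le2k^{-6}$ under either law.

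Outside $D$ we have $|\sqrt{\Lambda'}-1|\le\tau$. On $D$,
$$\mathbf E_{x,x}\big[(\sqrt{\Lambda'}-1)^2;D\big]\le\mathbf E_{x,x}[\Lambda'+1;D]\le4k^{-6}.$$
The triangle inequality in $L^2$ now gives
$$|\gamma_\sigma(x+\Delta)-\gamma_\sigma(x)|\le\tau\gamma_\sigma(x)+2k^{-3}\le\tau\gamma_\sigma(x)+\kappa/100. \tag{10}$$

*Step 3: both coordinates are often large.* Let $u=\kappa/(100\tau)$. Call $x$ *balanced* if both coordinates of $\gamma(x)$ are at least $u$. We claim that every closed interval $I\subseteq[\frac14,\frac34-\Delta]$ of length $4\Delta/\kappa$ contains a balanced point.

If one coordinate of $\gamma(x)$ is below $u$, then by (10) it changes by at most $\kappa/50$ from $x$ to $x+\Delta$. By (9) the other coordinate changes by at least $\kappa/3$, and by (10) that coordinate exceeds $u$ at $x$.

Suppose $I$ has no balanced point. Then the sets $\{\gamma_0<u\}$ and $\{\gamma_1<u\}$ are disjoint, open in $I$, and cover $I$. So one of them, say the first, is all of $I$. The continuous function $\gamma_1(x+\Delta)-\gamma_1(x)$ then has absolute value at least $\kappa/3$ on $I$, and hence has constant sign. Summing at least $4/\kappa$ consecutive increments changes $\gamma_1$ by more than $1$. This is impossible, and the claim follows.

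*Step 4: two balanced points are confused.* By the claim, there are at least $\kappa/(20\Delta)$ balanced points at mutual distances at least $\Delta$. Cover $[0,1]^2$ by at most $25/\kappa^2$ squares of side $\kappa/4$. For large $C_2$ there are more points than squares. So two of the points, $x$ and $y$, satisfy $\|\gamma(x)-\gamma(y)\|\le\kappa/2$.

By (8) and Lemma 3.6(i), $|g_\sigma(x,y)^2-\gamma_\sigma(x)^2|\le2\rho^2$. Since $x$ is balanced, $|g_\sigma(x,y)-\gamma_\sigma(x)|\le2\rho^2/u$. The same holds with $x$ and $y$ exchanged. Now (7) gives $\kappa\le\kappa/2+6\rho^2/u$, that is,
$$\frac1{25k}=\kappa^2\le1200\,\tau\rho^2=\frac{24000\,\epsilon^{5/2}}{k}.$$
This is false for small $\epsilon$. ∎

## 5 Two Additional Bits

Four tag values allow us to separate coarse comparisons from fine ones. We name them $\mathrm{veto},0,1,2$. Use the parameters of Section 3.1 with $b=2$, and define popular arms as in Section 4.1. Let $\omega=1/(8L\sqrt t)$ and $\zeta=e^{2\pi\mathbf i/3}$, where $\mathbf i$ is the imaginary unit.

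> **Algorithm 3: Veto and Phase**
> 1. Each player runs two independent races on independent random subsets, obtaining arms $j$ and $j'$. She votes for $j$.
> 2. She pulls each of $j,j'$ another $t$ times. If the new average of $j'$ exceeds that of $j$ by more than $2L/\sqrt t$, her tag is veto.
> 3. Otherwise she pulls $j$ a further $t$ times, with total reward $X$. She chooses tag $\sigma\in\{0,1,2\}$ with probability $\frac13\big(1+\cos(\omega X-2\pi\sigma/3)\big)$.
> 4. The *finalists* are the popular arms with no veto. For each finalist $j$, let $\hat z_j$ be the average of $\zeta^\sigma$ over its ballots.
> 5. If there are finalists and all $\hat z_j$ lie in an open half-plane bounded by a line through the origin, return the finalist furthest counterclockwise. Otherwise return any arm.

The protocol is symmetric, and each player makes at most $800L^2t+3t\le T$ pulls.

**Theorem 5.1.** *Under (1) with $b=2$, Algorithm 3 identifies the best arm with probability at least $2/3$.*

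*Proof.* We first locate the finalists. By Lemma 3.3, each race returns arm 1 with probability at least $c_1\rho$. Consider three events.

- Arm 1 is popular. This fails with probability at most $e^{-c\rho k}$.
- Every popular arm has a voter whose second race returns arm 1. Conditioning on the votes, this fails with probability at most $n(1-c_1\rho)^K\le ne^{-cL^3}$.
- All averages in step 2 are within $L/\sqrt t$ of their means. This fails with probability at most $4ke^{-2L^2}$.

On these events arm 1 is never vetoed, and every popular arm with $\Delta_j>4L/\sqrt t$ is vetoed. So arm 1 is a finalist, and by (2) every other finalist satisfies
$$\sqrt{\rho/t}\le\Delta_j\le4L/\sqrt t. \tag{11}$$

Condition on an outcome of steps 1 and 2 for which these events hold. The tags drawn in step 3 are independent. Expanding the cosine gives $\mathbf E[\zeta^\sigma\mid X]=\frac12e^{\mathbf i\omega X}$, so $\hat z_j$ has mean $z(p_j)$, where
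$$z(p)=\tfrac12\big(1-p+pe^{\mathbf i\omega}\big)^t.$$
We have $1-\omega^2/4\le|1-p+pe^{\mathbf i\omega}|^2\le1$ and $t\omega^2\le1$. Hence $|z(p)|\ge1/4$. A continuous argument $\alpha(p)$ of $z(p)$ satisfies
$$\alpha'(p)=\frac{t\sin\omega}{|1-p+pe^{\mathbf i\omega}|^2}\in\big[\tfrac12t\omega,\ 2t\omega\big].$$
By (11), every finalist $j\ne1$ therefore has
$$\frac{\sqrt\rho}{16L}\le\alpha(p_1)-\alpha(p_j)\le1.$$

Apply Hoeffding's inequality to real and imaginary parts. Except with probability $4ne^{-cK\rho/L^2}\le4ne^{-cL}$, every finalist satisfies
$$|\hat z_j-z(p_j)|\le\frac{\sqrt\rho}{400L}.$$
Each angular error is then less than $\sqrt\rho/(32L)$. The estimates lie in a sector of angle less than $\pi$, and arm 1 is furthest counterclockwise. For large $C_0$, the failure probabilities sum to less than $1/3$. ∎

## 6 Conclusions and Further Research

We have determined how far the message in the one-round algorithm of Hillel et al. can be shortened within symmetric protocols. The numerical estimate can be replaced by two bits at a polylogarithmic cost in pulls. Replacing it by one bit costs a power of $k$. Removing it altogether reduces the optimal speed-up to $k^{1/4}$, which plurality attains.

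We have not determined the exact exponent for one bit, which lies in $[1/3,2/5]$. The proof of Theorem 4.2 uses only two nonzero arms, and layered backgrounds like those of Lemma 3.7 might strengthen it. Our lower bounds also assume identical, independent players. It would be interesting to know how much distinct roles or a shared random seed can help plurality voting.
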